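\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\MCBI}{\textsc{MCBI}\xspace}
\newcommand{\MMCBI}{\textsc{max-MCBI}\xspace}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\opt}{\mathrm{opt}}

\title{Deciding Minimum Cycle Bases Intersection for $k$ Planar Graphs with a Bounded-Treewidth Union Takes Time $n^{2^{\Theta(k)}}$ under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The problem \MCBI asks whether $k$ graphs on the same $n$ vertices have minimum cycle bases with at least $K$ cycles in common. It is polynomial for $k=2$ and NP-complete for $k=3$. We determine how far the polynomial case extends when the graphs are planar and their union has treewidth at most $w$. Under the Exponential Time Hypothesis, for all $k\ge 3$ and $w\ge 14$, the exponent of $n$ in any algorithm is $\Omega(w2^k/\sqrt{k})$, even if the bases contain only triangles and squares. We give a decision algorithm with exponent $O(w4^k)$. Without planarity, the problem is fixed-parameter tractable with respect to $k$, $w$ and the maximum degree together. No two of these three parameters suffice unless FPT $=$ W[1].
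\end{abstract}

\section{Introduction}
\label{sec:intro}

A molecular dynamics trajectory can be recorded as a sequence of graphs on one set of atoms, and the rings of each graph can be summarized by a minimum cycle basis. Such a basis is rarely unique~\cite{RC25}. To measure how much of the ring structure persists, Aboulfath, Watel, Weisser, Mautor and Barth~\cite{AWWMB24} introduced \MMCBI: given $G_1,\dots,G_k$, choose a minimum cycle basis of each graph so that as many cycles as possible belong to all of them. The decision version, with threshold $K$, is \MCBI. They reduced the problem to matroid intersection, which solves it for $k=2$. They also proved NP-completeness for $k=3$, even when the maximum degree $\Delta$ and the maximum length $\gamma$ of a basis cycle are both~$4$.

In those hard instances, every $G_i$ is planar and has components of constant size. The difficulty lies in the way the graphs overlap, that is, in their union. For a trajectory, the union consists of all the bonds that ever occur, and it is natural to hope that the problem becomes easy when this graph is close to a tree. We therefore study the treewidth $w$ of the union. Treewidth has been used to compute a basis of a single graph~\cite{DRS13}, but we know of no earlier result on \MCBI with this parameter.

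\textbf{Our contributions.}
Our main result is that bounded treewidth helps much less than one might expect. For planar graphs $G_i$ and fixed $k\ge3$ and $w\ge14$, let $\alpha(k,w)$ be the infimum of the exponents $\alpha\ge1$ such that \MCBI can be decided in time $O(n^\alpha)$. We prove that
\[
\Omega\bigl(w\,2^k/\sqrt{k}\bigr)\;\le\;\alpha(k,w)\;\le\;O\bigl(w\,4^k\bigr),
\]
where the lower bound assumes the Exponential Time Hypothesis (ETH). The optimal exponent is thus linear in $w$ for each fixed $k$, and exponential in $k$ for each fixed $w$. The lower bound holds for $k=3$ and $\gamma=4$. Both values are the smallest possible, since the cases $k=2$ and $\gamma=3$ are polynomial~\cite{AWWMB24}. Table~\ref{tab:results} lists all the results.

\begin{table}[ht]
\centering
\caption{Complexity of \MCBI. A value is an upper bound, a cross marks a parameter, and a blank cell means no restriction. The hardness results hold for planar graphs $G_i$ with $\gamma=4$.}
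\label{tab:results}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{ccc|l|l}
\toprule
$k$ & $w$ & $\Delta$ & \MCBI & \\
\midrule
3 & & 4 & NP-complete & \cite{AWWMB24}\\
 & 7 & 6 & NP-complete & Theorem~\ref{theo:manygraphs}\\
\midrule
3 & $\times$ & & W[1]-hard & Theorem~\ref{theo:hardness}\\
$\times$ & 14 & & W[1]-hard & Theorem~\ref{theo:hardness}\\
$O(\log n)$ & 14 & & NP-complete & Theorem~\ref{theo:hardness}\\
$\times$ & $\times$ & & exponent $\Omega(w2^k/\sqrt k)$ under ETH & Theorem~\ref{theo:hardness}\\
\midrule
$\times$ & $\times$ & & exponent $O(w4^k)$ if each $G_i$ is planar & Theorem~\ref{theo:planar}\\
$\times$ & $\times$ & $\times$ & FPT & Theorem~\ref{theo:degree}\\
\bottomrule
\end{tabular}
\end{table}

Both bounds come from one small example. The graph $K_{2,c}$ has treewidth at most~$2$, but its squares form the graphic matroid of the complete graph $K_c$. The lower bound stores $\Omega(2^k/\sqrt k)$ counters in one such graph. The algorithm shows that this is essentially the only non-local structure, and that $4^k$ variables summarize it.

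Exponents of this shape are known for coloring with respect to clique-width~\cite{FGLSZ19} and for square coloring with respect to treewidth~\cite{AMNS23}. From the latter work we borrow the use of half-size subsets as labels and of a vector sum problem as the starting point. From~\cite{AWWMB24} we borrow the gadget that links two squares. Algebraic algorithms for several matroids go back to Barvinok~\cite{Barvinok95} and Marx~\cite{Marx09}, and squared determinants are evaluated along tree decompositions in~\cite{BCKN15}. The new step in our algorithm is the treatment of the complete graphs, whose matroids have unbounded branch-width.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:local} describes the candidate cycles along a tree decomposition and settles the case of bounded degree. Section~\ref{sec:hardness} contains the lower bounds, and Section~\ref{sec:planar} the algorithm for planar graphs.

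\section{Formal Definitions}
\label{sec:def}

Graphs are simple and unweighted. A \emph{cycle} is a set of edges in which every degree is even. It is \emph{elementary} if it is connected and 2-regular. A minimum cycle basis is a basis of the cycle space over $\F_2$ of minimum total length.

\begin{problem}[\MMCBI]
Given graphs $G_1,\dots,G_k$ on the same $n$ vertices, find a largest set $B$ of cycles that is contained in some minimum cycle basis of $G_i$ for every $i$.
\end{problem}

We call any set with this property \emph{feasible}. \MCBI asks whether there is a feasible set of size at least $K$, and it belongs to NP~\cite{AWWMB24}. We write $H=\bigcap_iG_i$ and $U=\bigcup_iG_i$, and $w$ is an upper bound on the treewidth of $U$.

Let $\F$ be $\F_2$ or $\Q$. Once the edges are oriented arbitrarily, every walk of a graph $G$ defines a vector of $\F^{E(G)}$. For $l\ge3$, let $Z_{<l}(G)$ be the span of the elementary cycles of length less than $l$. The field is $\F_2$ unless stated otherwise. We use two standard facts.
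\begin{itemize}
\item $Z_{<l}(G)$ contains every closed walk of length less than $l$, and every closed walk of length $l$ that is not an elementary cycle. Indeed, a closed walk splits at a repeated vertex.
\item An elementary cycle of length $l$ outside $Z_{<l}(G)$ is isometric. Indeed, a shortcut would split it into two shorter closed walks.
\end{itemize}

The next lemma is essentially Lemmas~6 and~7 of~\cite{AWWMB24}.

\begin{lemma}
\label{lem:levels}
A set of cycles is contained in a minimum cycle basis of $G$ if and only if they are elementary and, for every $l$, those of length $l$ are linearly independent modulo $Z_{<l}(G)$.
\end{lemma}
\begin{proof}
By the greedy characterization of minimum-weight bases, a cycle basis is minimum if and only if, for every $l$, its cycles of length $l$ form a basis of $Z_{<l+1}(G)/Z_{<l}(G)$. An independent set of this quotient can be completed by elementary cycles of length $l$. A non-elementary cycle of length $l$ is zero in it. \qed
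\end{proof}

Hence the optimum is $\sum_l\opt_l$, where $\opt_l$ is the largest number of elementary cycles of $H$ of length $l$ that are independent modulo each $Z_{<l}(G_i)$.

\section{Local Candidates and the Case with Bounded Degree}
\label{sec:local}

In this section, $l$ is fixed and $\F$ is either field. We compute a rooted tree decomposition of $U$ of width at most $w$ in time $2^{O(w^3)}n$~\cite{Bodlaender96}. Let $\hU$ be obtained from $U$ by turning every bag into a clique. Each triangle of $\hU$ lies in a bag. Since $\hU$ is chordal, each of its elementary cycles can be triangulated, as a polygon, by chords in $\hU$.

We work in $\F^{E(\hU)}$, where $\langle u,v\rangle=-\langle v,u\rangle$ denotes the edge $uv$ traversed from $u$ to $v$. A triangle $uvx$ has vector $\langle u,v\rangle+\langle v,x\rangle+\langle x,u\rangle$. Its \emph{$G$-perimeter} is $d_G(u,v)+d_G(v,x)+d_G(x,u)$. For $G\in\{H,G_1,\dots,G_k\}$, let $R(G)$ be the span of the triangles of $\hU$ with $G$-perimeter less than $l$. Note that $R(H)\subseteq R(G_i)$.

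\begin{lemma}
\label{lem:relations}
\begin{enumerate}
\item If $uv\in E(\hU)$ and $P$ is a $u$--$v$ path of $G$ of length less than $l/2$, then $P\equiv\langle u,v\rangle$ modulo $R(G)$.
\item $R(G)\cap\F^{E(G)}=Z_{<l}(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is trivial if $P$ is a single edge. Otherwise, triangulate the cycle formed by $P$ and $vu$. Every triangle has $G$-perimeter at most $2|P|<l$.

Triangulating a cycle of $G$ of length less than $l$ shows in the same way that $Z_{<l}(G)\subseteq R(G)$. Conversely, consider the linear map that sends each oriented edge of $\hU$ to a shortest path of $G$ between its ends, or to $0$ if there is none. It fixes $\F^{E(G)}$ and sends the generators of $R(G)$ to closed walks of length less than $l$. \qed
\end{proof}

Let $e=uv$ be an edge of $\hU$ with $d_H(u,v)=l/2$. Two shortest $u$--$v$ paths of $H$ are \emph{equivalent} if their difference lies in $Z_{<l}(H)$. This is the case whenever they share an inner vertex. There are thus at most $\Delta$ classes, which we find by testing one path for each possible first edge. Let $P_{e,1},\dots,P_{e,c_e}$ represent the classes. If $c_e\ge2$, we call $e$ a \emph{book} and these paths its \emph{pages}. For every other edge of $\hU$, we set $c_e=0$.

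Triangulating the cycle formed by $P_{e,j}$ and $vu$ gives an inner vertex $x$ of $P_{e,j}$ such that $uvx$ is a triangle of $\hU$. We set $g_{e,j}=\langle u,x\rangle+\langle x,v\rangle$. By Lemma~\ref{lem:relations}, $g_{e,j}\equiv P_{e,j}$ modulo $R(H)$. The list $\cA$ of \emph{candidates} consists of
\begin{itemize}
\item the triangles of $\hU$ with $H$-perimeter exactly $l$ whose three distances in $H$ are all less than $l/2$;
\item the vectors $g_{e,j}-g_{e,j'}$, for each book $e$ and $1\le j<j'\le c_e$.
\end{itemize}

\begin{lemma}
\label{lem:candidates}
Over $\F$, the largest number of elementary cycles of $H$ of length $l$ that are independent modulo each $Z_{<l}(G_i)$ equals the largest number of candidates that are independent modulo each $R(G_i)$.
\end{lemma}
\begin{proof}
Modulo $R(H)$, each candidate is congruent to a closed walk of $H$ of length $l$. It is therefore congruent to $0$ or to an elementary cycle of length $l$.

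Conversely, let $C\notin Z_{<l}(H)$ be an elementary cycle of $H$ of length $l$, so that $C$ is isometric. Draw $C$ as a regular polygon and triangulate it in $\hU$. A triangle containing the center cuts $C$ into three arcs of length at most $l/2$. If all three are shorter than $l/2$, then this triangle is a candidate congruent to $\pm C$. Otherwise, $C$ is the difference of two inequivalent shortest paths between the ends of an edge $e$ of $\hU$, and $C\equiv\pm(g_{e,j}-g_{e,j'})$ for some $j<j'$.

The result now follows from $R(H)\subseteq R(G_i)$ and Lemma~\ref{lem:relations}(2). \qed
\end{proof}

We fix a basis $R_i$ of $R(G_i)$ made of triangles. A set $B\subseteq\cA$ is independent modulo $R(G_i)$ if and only if the family $R_i\cup B$ is linearly independent. All these vectors are supported in single bags, except possibly the differences of two pages. With bounded degree this exception is harmless, and the usual dynamic programming for represented matroids (see~\cite{Hlineny06}) applies.

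\begin{theorem}
\label{theo:degree}
\MMCBI can be solved in time $2^{O(kw^4\Delta^2)}n^{O(1)}$.
\end{theorem}
\begin{proof}
Take $\F=\F_2$. For each page, attach a new coordinate $y_{e,j}$ to the edge $e$, and add $y_{e,j}-g_{e,j}$ to every $R_i$. Replace each candidate $g_{e,j}-g_{e,j'}$ by $y_{e,j}-y_{e,j'}$. This does not change which sets of candidates are independent. A bag now carries $D=O(w^2\Delta)$ coordinates, and we can assign every vector to a bag containing its support.

A partial solution at a node is a set of candidates assigned to its subtree that, for every $i$, is independent together with the vectors of $R_i$ assigned there. Its $i$-th \emph{trace} is the intersection of the span of all these vectors with the coordinate space of the bag. Suppose that the supports of two independent families meet only in the bag. Then their union is independent if and only if their traces intersect trivially, and the trace of the union is the sum of the traces. The trace on the parent bag is determined by the trace on the current one.

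So it suffices to keep one largest partial solution for each of the at most $2^{kD^2}$ tuples of traces, adding children and vectors one at a time. We do this for every $l$ and conclude with Lemmas~\ref{lem:levels} and~\ref{lem:candidates}. \qed
\end{proof}

\section{Hardness of \MCBI}
\label{sec:hardness}

\begin{theorem}
\label{theo:hardness}
The following statements hold even if every $G_i$ is planar, $\gamma=4$, and $w$ bounds the pathwidth of $U$.
\begin{enumerate}
\item \MCBI is W[1]-hard with respect to $w$ when $k=3$, and with respect to $k$ when $w=14$.
\item \MCBI is NP-complete when $w=14$ and $k=O(\log n)$.
\item Under ETH, there is $\delta>0$ such that, for all fixed $k\ge3$ and $w\ge14$, an algorithm deciding \MCBI in time $O(n^\alpha)$ with $\alpha\ge1$ has $\alpha\ge\delta\, w\,2^k/\sqrt k$.
\end{enumerate}
\end{theorem}

We reduce from \textsc{Multidimensional Subset Sum}. Given nonzero vectors $a_1,\dots,a_r\in\mathbb{N}^t$ and a target $b\in\mathbb{N}^t$, it asks whether some subfamily has sum $b$. Let $\sigma=\sum_ja_j$ and $L=\|\sigma\|_1$. The instance is \emph{proper} if $0<b_h<\sigma_h$ for every coordinate $h$. For odd $k\ge3$, let
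\[
N_k=\frac12\binom{k-1}{(k-1)/2}=\Theta\bigl(2^k/\sqrt k\bigr).
\]

\begin{lemma}
\label{lem:reduction}
Let $k\ge3$ be odd and let $pN_k\ge2t$. A proper instance of dimension $t$ can be transformed, in time polynomial in $L+k$, into an equivalent instance of \MCBI with $k$ planar graphs, $\gamma=4$ and $n=\Theta(L)$, whose union has pathwidth at most $3p+11$.
\end{lemma}

To \emph{link} two disjoint squares $u_1u_2u_3u_4$ and $v_1v_2v_3v_4$ is to add the eight edges $u_jv_j$ and $u_jv_{j+1}$, with indices modulo $4$. This is the procedure $CONN$ of~\cite{AWWMB24}. The result is an antiprism with exactly eight triangles, whose sum is the sum of the two squares.

\begin{proof}
\emph{Counters and switches.}
Each coordinate $h$ has an \emph{in-counter} of capacity $b_h$ and an \emph{out-counter} of capacity $\sigma_h-b_h$. Both have \emph{size} $\sigma_h$. The \emph{slack} of a counter is its size minus its capacity, and it is positive.

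For each vector $a_j$, we create a cyclic sequence of $2\|a_j\|_1$ disjoint squares, called \emph{switches}. They are alternately in-switches and out-switches. We assign $a_{j,h}$ of the in-switches to the in-counter of $h$, and $a_{j,h}$ of the out-switches to the out-counter of $h$. A counter of size $m$ thus receives $m$ switches. We order the $2L$ switches vector by vector, following each sequence.

\emph{The common graph.}
A \emph{type} is a subset of $\{2,\dots,k\}$ of size $(k-1)/2$, so there are $N_k$ pairs of complementary types. We create at most $p$ disjoint graphs of the form $K_{2,c}$. In this proof we call them \emph{books}. Each has two \emph{poles}, and we call its $c$ other vertices its \emph{pages}. Each counter is given a book and a pair $\{A,\bar A\}$ of complementary types, and counters in the same book get different pairs. Books without a counter are dropped. A counter with slack $s$ contributes the following pages to its book:
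\begin{itemize}
\item for each of its switches $Q$, a page $x_Q$ of type $A$ and a page $x'_Q$ of type $\bar A$;
\item $2s$ \emph{reserve} pages, $s$ of each of the two types.
\end{itemize}
In each book, we list first the pairs $x_Q,x'_Q$ in the order of the switches, and then the reserve pages, counter by counter. Between any two consecutive pages we insert in the list a new \emph{bus} vertex. The graph $H$ consists of the switches, the books and the bus vertices, which are isolated. There are $6L$ pages in total, so $n=\Theta(L)$. We set $K=4L$.

\emph{The $k$ graphs.} Each $G_i$ is obtained by adding edges to $H$.
\begin{itemize}
\item In $G_1$, each switch $Q$ is linked to the square formed by $x_Q$, $x'_Q$ and the two poles of their book. The reserve pages of each counter are joined, in order, by a path.
\item In $G_i$ with $i\ge2$, the pages of each book whose type contains $i$ are joined, in order, by a path. Between two successive such pages, the path runs through the bus vertices that lie between them in the list. Each bus vertex on the path is made adjacent to both poles.
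\item In addition, $G_2$ links each in-switch to the next switch of its cyclic sequence, and $G_3$ does the same for each out-switch.
\end{itemize}
We have $G_1\cap G_2=H$, so the intersection of the graphs is $H$. Two poles joined to all the vertices of a union of disjoint paths form a plane graph with faces of length at most~$4$. In $G_1$, the square through $x_Q$ and $x'_Q$ is one of these faces, and we draw the antiprism of $Q$ inside it. The other components are antiprisms, squares and isolated vertices. Hence every $G_i$ is planar and its cycle space is spanned by triangles and squares, which gives $\gamma=4$.

\emph{Pathwidth.}
We process the switches in order and then the reserve pages, book by book. Every bag contains all the poles and, for each book, the bus vertex just before its first unprocessed page, if there is one. These are at most $3p$ vertices.

A switch $Q$ is processed in two bags, both containing $Q$ and the first switch of its sequence. The first bag also contains $x_Q$, $x'_Q$ and the bus vertex after each of them. The second contains the next switch of the sequence. A reserve page is processed in a bag that contains it, the next bus vertex and the next page. This is a path decomposition of $U$ with bags of size at most $3p+12$.

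\emph{Feasible sets.}
The elementary cycles of $H$ are the switches and the squares of the books. We view the square through the pages $x$ and $y$ as an edge $xy$, or as the vector $x+y$. A set $B$ of elementary cycles is then a set of switches together with a graph $F$ on the pages, each edge of which lies within one book.

The triangles of $G_i$ are those of its antiprisms and those formed by a pole and a path edge. Consider a set of triangles whose sum uses only edges of $H$. Each edge of $G_i$ outside $H$ lies in exactly two triangles, so the set contains both or neither. It therefore contains all or none of the triangles of an antiprism. It also contains all or none of the triangles along a path between two successive pages. So the cycles of $H$ in $Z_{<4}(G_i)$ are spanned by the sums of two linked squares and by the vectors $x+y$, where $x$ and $y$ are pages on a common path. By Lemma~\ref{lem:levels}, $B$ is feasible if and only if the following three conditions hold.
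\begin{itemize}
\item[(a)] No two switches of $B$ are consecutive in a cyclic sequence.
\item[(b)] $F$ is a forest, and the types in each of its components are pairwise disjoint.
\item[(c)] Add to $F$ an edge $x_Qx'_Q$ for each switch $Q\in B$, and identify the reserve pages of each counter to a single vertex. The resulting multigraph is a forest.
\end{itemize}
Conditions (a) and (b) come from $G_2,\dots,G_k$, and condition (c) comes from $G_1$.

\emph{From a feasible set to a subfamily.}
Let $B$ be feasible with $|B|\ge4L$. By (a), it has at most $L$ switches. Two types are disjoint only if they are complementary. So by (b), $F$ is a matching, and each of its edges joins two pages of the same counter. In particular $|F|\le3L$, and both bounds are attained.

Thus $F$ is a perfect matching, and for each $j$ the set $B$ contains either all the in-switches of $a_j$ or all its out-switches. Let $J$ be the set of indices of the first kind. Consider a counter of size $m$ and slack $s$ that has $\lambda$ switches in $B$. Its part of the forest in (c) has $2m+1$ vertices and $m+s+\lambda$ edges. Hence $\lambda\le m-s$, which is its capacity. This gives $\sum_{j\in J}a_j\le b$ and $\sum_{j\notin J}a_j\le\sigma-b$, so $\sum_{j\in J}a_j=b$.

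\emph{From a subfamily to a feasible set.}
Let $\sum_{j\in J}a_j=b$. We choose the in-switches of $a_j$ if $j\in J$, and its out-switches otherwise. A counter with slack $s$ then has exactly $s$ unchosen switches. Let $Q_1,\dots,Q_\lambda$ be its chosen ones.

Match the $2s$ pages of the unchosen switches to the reserve pages, with complementary types on each edge. As $s\ge1$, one of these edges joins a reserve page $\rho$ of type $\bar A$ to a page $x$ of type $A$. Replace this edge by
\[
\rho\,x_{Q_1},\quad x'_{Q_1}x_{Q_2},\quad\dots,\quad x'_{Q_{\lambda-1}}x_{Q_\lambda},\quad x'_{Q_\lambda}x .
\]
Doing so for every counter gives a perfect matching $F$ that satisfies (b). In (c), each counter becomes a subdivided star centered at its reserve vertex. We obtain a feasible set of size $L+3L=K$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theo:hardness}]
\textsc{Multidimensional Subset Sum} is W[1]-hard with respect to $t$, even with integers in unary~\cite{GOR17}. We may assume that $b\le\sigma$. To make the instance proper, multiply all its entries by $3$, add two all-one vectors, and add $1$ to each coordinate of the target. Modulo $3$, any solution uses exactly one of the new vectors. Statement~1 follows from Lemma~\ref{lem:reduction}, first with $k=3$ and $p=2t$, and then with $p=1$ and $k=O(\log t)$.

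For the other statements we use \textsc{Positive 1-in-3 SAT}, where each clause has three distinct variables and exactly one of them must be true. It is NP-complete, by a reduction of linear size from 3-SAT~\cite{Schaefer78}. So under ETH there is $\varepsilon>0$ such that it cannot be solved in time $O(2^{\varepsilon m})$ on $m$ clauses~\cite{IPZ01}.

Given $t\le m$, split the clauses into $t$ nonempty blocks of at most $\lceil m/t\rceil$ clauses. Give the clauses of each block the weights $1,4,4^2,\dots$. Let $a_{j,h}$ be the total weight of the clauses of block $h$ that contain variable $j$, and let $b_h$ be the total weight of block $h$. No carry can occur in base $4$, so the two instances are equivalent. The new one is proper because $\sigma=3b$, and $L\le t\,4^{\lceil m/t\rceil}$. Taking $t=m$ and $p=1$ proves Statement~2.

For Statement~3, let $p=\lfloor(w-11)/3\rfloor$ and let $k'\in\{k-1,k\}$ be odd. If $k$ is even, we add $H$ as a last graph, which changes nothing. Let $t=\lfloor pN_{k'}/2\rfloor$. If $t=0$, then $k\le4$ and $w\le16$, and the claim holds for small $\delta$ because $\alpha\ge1$. Otherwise $t=\Omega(w2^k/\sqrt k)$. An algorithm with exponent $\alpha\ge1$ then solves \textsc{Positive 1-in-3 SAT} in time $O(2^{\kappa\alpha m/t}m^{\kappa})$, where $\kappa$ is an absolute constant. Hence $\alpha\ge\varepsilon t/\kappa$. \qed
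\end{proof}

It remains to see that $k$ cannot be dropped from Theorem~\ref{theo:degree}. For this it suffices to route the reduction of~\cite{AWWMB24} through a shared tube.

\begin{theorem}
\label{theo:manygraphs}
\MCBI is NP-complete even if every $G_i$ is planar, $\gamma=4$, $\Delta\le6$, and $U$ has pathwidth at most $7$.
\end{theorem}
\begin{proof}
Take an instance of \textsc{Stable Set} with vertices $1,\dots,N$. Create disjoint squares $Q_v$ and $D_v$ for each vertex $v$. The first graph $H$ contains only the edges of the squares $Q_v$. For each edge $uv$ with $u<v$, the graph $G_{uv}$ is obtained from $H$ by adding $D_u,\dots,D_v$ and linking consecutive squares in the sequence $Q_u,D_u,D_{u+1},\dots,D_v,Q_v$.

This forms a triangulated cylinder of maximum degree $6$ whose triangles are all faces. The only nonzero sum of its triangles that lies in $H$ is $Q_u+Q_v$. By Lemma~\ref{lem:levels}, the feasible sets correspond to the stable sets. The vertex sets of $Q_1\cup D_1,\ D_1\cup D_2,\ Q_2\cup D_2,\dots$ form a path decomposition of width $7$. \qed
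\end{proof}

\section{Case with Planar Graphs}
\label{sec:planar}

\begin{theorem}
\label{theo:planar}
If every $G_i$ is planar, then the optimal value of \MMCBI can be computed in time $2^{O(4^kw^3)}\,\Delta^{O(4^kw)}\,n^{O(1)}$. In particular, \MCBI can be decided in time $n^{O(w4^k)}$ for fixed $k$ and $w$.
\end{theorem}

We may assume that $w,\Delta\ge2$. We fix $l$ and use the notation of Section~\ref{sec:local} with $\F=\Q$. Planarity is used in the next two lemmas only. The first one lets us work over $\Q$, where a sum of squares cannot cancel. Its proof is in Appendix~\ref{app:field}.

\begin{lemma}
\label{lem:field}
In a planar graph $G$, a set of elementary cycles of length $l$ is independent modulo $Z_{<l}(G)$ over $\F_2$ if and only if it is so over $\Q$.
\end{lemma}

Call a book $e$ \emph{large} if $c_e>2w$.

\begin{lemma}
\label{lem:large}
If $H$ is planar, then each bag contains both ends of at most $3w$ large books.
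\end{lemma}
\begin{proof}
Embed $H$ in the sphere and let $\beta$ be a bag. The pages of a large book $uv$ in $\beta$ are internally disjoint, so they cut the sphere into lunes. For a page $P$, let $N(P)$ be the open region that contains the interior of $P$ and is bounded by the two neighboring pages. Each of the at most $w-1$ other vertices of $\beta$ lies in at most two such regions. We can thus select a page $P$ with $N(P)\cap\beta=\emptyset$.

Suppose that an inner vertex $y$ of $P$ lies on the selected page $P'$ of another large book $u'v'$ in $\beta$. Going from $y$ to $u'$, the path $P'$ meets a neighbor of $P$ at some vertex $y'$. This neighbor forms an isometric cycle with $P$. Hence some shortest $y$--$y'$ path, and therefore some shortest $y$--$u'$ path, passes through a vertex $p\in\{u,v\}$. Likewise, some shortest $y$--$v'$ path passes through a vertex $p'\in\{u,v\}$. Since $P'$ is a shortest path,
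\[
l/2=d_H(u',v')=d_H(u',p)+d_H(p,y)+d_H(y,p')+d_H(p',v').
\]
The case $p=p'$ contradicts the triangle inequality. If $p\ne p'$, the two middle terms add up to $l/2$, so $\{u',v'\}=\{u,v\}$, which is again a contradiction.

The selected pages therefore draw the large books as a simple planar graph on $\beta$. Such a graph has at most $3w$ edges. \qed
\end{proof}

We now encode $\opt_l$ as the degree of a polynomial in a variable $z$. We work in an algebra over $\Q[z]$ whose generators are \emph{even} or \emph{odd}. Two odd generators anticommute, and an even generator commutes with everything. In particular, all elements of even parity are central.

For each edge $e$ of $\hU$, take odd generators $\theta_{1,e},\dots,\theta_{2k,e}$. For $a\in\Q^{E(\hU)}$, set
\[
\theta_s(a)=\sum_ea_e\theta_{s,e},\qquad [a]_i=\theta_{2i-1}(a)\,\theta_{2i}(a),\qquad [a]=\prod_{i=1}^k[a]_i .
\]
The elements $[a]_i$ and $[a]$ are even and have square zero. Let $\tau_e$ be the linear functional on the monomials in $\theta_{1,e},\dots,\theta_{2k,e}$ that has value $1$ on $\prod_{i\in I}\theta_{2i-1,e}\theta_{2i,e}$ for each $I\subseteq\{1,\dots,k\}$, and that vanishes on the monomials not of this form.

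A functional on some of the generators is applied to a larger expression by treating the other generators as coefficients. All our functionals vanish on odd monomials, so no sign arises when we do this. They commute with one another, and with multiplication by any element that does not involve their generators. Let $\tau$ be the composition of all the $\tau_e$, and define
\begin{equation}
\label{eq:poly}
\Phi(z)=\tau\Bigl(\;\prod_{i=1}^k\prod_{r\in R_i}[r]_i\;\prod_{a\in\cA}\bigl(1+z[a]\bigr)\Bigr).
\end{equation}

\begin{lemma}
\label{lem:degree}
If every $G_i$ is planar, then $\Phi$ has degree $\opt_l$.
\end{lemma}
\begin{proof}
Let $A$ be a family of vectors. For a set $Y$ of $|A|$ coordinates, write $\det(A|Y)$ for the corresponding minor. In the expansion of $\prod_{a\in A}[a]_i$, the coefficient of $\prod_{e\in Y}\theta_{2i-1,e}\theta_{2i,e}$ is $\det(A|Y)^2$. Therefore
\[
\Phi(z)=\sum_{B\subseteq\cA}z^{|B|}\prod_{i=1}^k\sum_Y\det(R_i\cup B\,|\,Y)^2 .
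\]
The coefficient contributed by $B$ is positive if every $R_i\cup B$ is independent, and zero otherwise. We conclude with Lemmas~\ref{lem:candidates} and~\ref{lem:field}. \qed
\end{proof}

The only factors of~\eqref{eq:poly} that may not be supported in a bag come from the books. Those of a book $e$ have product
\[
D_e=\prod_{j<j'}\bigl(1+z[g_{e,j}-g_{e,j'}]\bigr).
\]
The next lemma replaces these factors, which involve pairs of pages, by factors that involve one page each. It is an algebraic form of the decoupling used for mean-field models in statistical physics.

For $I\subseteq\{1,\dots,2k\}$, let $\theta_I(a)$ be the product of the $\theta_s(a)$ with $s\in I$, in increasing order. For each book $e$ and each $I\neq\emptyset$, we add a generator $T_{e,I}$ that has the parity of $|I|$ and satisfies $T_{e,I}^{\,c_e+1}=0$.

\begin{lemma}
\label{lem:book}
For each book $e$, there is a $\Q[z]$-linear functional $\lambda_e$ on the monomials in the generators $T_{e,I}$, vanishing on odd monomials, such that
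\begin{equation}
\label{eq:book}
D_e=\lambda_e\Bigl(\;\prod_{j=1}^{c_e}\prod_{I\ne\emptyset}\bigl(1+T_{e,I}\,\theta_I(g_{e,j})\bigr)\Bigr).
\end{equation}
It can be computed in time $(c_e+1)^{O(4^k)}$.
\end{lemma}
\begin{proof}
We omit the index $e$. Let $S_I=\sum_j\theta_I(g_j)$, so that $S_\emptyset=c$. For $I\ne\emptyset$, the element $S_I$ has the parity of $|I|$. Each of its $c$ terms has square zero, so $S_I^{c+1}=0$. Substituting $S_I$ for $T_I$ is therefore an algebra homomorphism.

There are signs $\epsilon_I$, depending only on $I$, such that
\[
[g-g']=\prod_{s=1}^{2k}\bigl(\theta_s(g)-\theta_s(g')\bigr)=\sum_I\epsilon_I\,\theta_I(g)\,\theta_{\bar I}(g'),
\]
where $\bar I$ is the complement of $I$. We have $[-a]=[a]$ and $[0]=0$, and $1+z[a]=\exp(z[a])$. Hence
\[
D=\exp\Bigl(\frac z2\sum_{j,j'}[g_j-g_{j'}]\Bigr)=\exp\Bigl(\frac z2\sum_I\epsilon_I\,S_IS_{\bar I}\Bigr).
\]
With the convention $T_\emptyset=c$, the element $\frac z2\sum_I\epsilon_IT_IT_{\bar I}$ is even and nilpotent. Expand its exponential as $\sum_\mu f_\mu(z)\,T^\mu$, where $T^\mu=\prod_{I\ne\emptyset}T_I^{\mu_I}$ ranges over the nonzero monomials, with factors in a fixed order. There are at most $(c+1)^{4^k}$ of them, and $f_\mu=0$ for the odd ones. By substitution, $D=\sum_\mu f_\mu(z)\,S^\mu$.

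On the other hand, each $T_I\theta_I(g_j)$ is even and has square zero. So the product in~\eqref{eq:book} equals
\[
\prod_{I\ne\emptyset}\exp(T_IS_I)=\sum_\mu\frac{\eta_\mu}{\mu!}\,T^\mu S^\mu ,
\]
where $\mu!=\prod_I\mu_I!$ and $\eta_\mu=\pm1$ is the sign obtained by moving the $T_I$ to the left. It suffices to set $\lambda(T^\mu)=\eta_\mu\,\mu!\,f_\mu(z)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theo:planar}]
Substitute~\eqref{eq:book} into~\eqref{eq:poly}. Then $\Phi$ is obtained by applying all the functionals $\tau_e$ and $\lambda_e$ to a product of even factors. Each factor involves only generators attached to the edges of one triangle of $\hU$. We assign it to a bag containing that triangle.

We process the tree from the leaves up. At a node, we multiply the results of its children and the factors assigned to it. We then apply $\tau_e$, and $\lambda_e$ if $e$ is a book, for each edge $e$ that is contained in this bag but not in the parent bag. The bags containing both ends of $e$ form a subtree, so no factor outside the current subtree involves the generators of $e$. The root therefore returns $\Phi$.

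Every intermediate result involves only the generators of the edges in one bag. An edge $e$ contributes at most $4^k(c_e+1)^{4^k}$ monomials, and $c_e\le\Delta$. By Lemma~\ref{lem:large}, the number of monomials for a bag is at most
\[
M=\bigl(4^k(2w+1)^{4^k}\bigr)^{(w+1)^2}\,(\Delta+1)^{3w4^k}.
\]
Since $\opt_l\le n^2$, we can compute modulo $z^{n^2+1}$. Multiplying each $\lambda_e$ by a positive integer clears its denominators and only rescales $\Phi$. Every number that occurs is then a signed sum of products that use at most one coefficient of each factor and of each functional. Its bit length is thus polynomial in $M$ and $n$, and so is the total running time. By Lemmas~\ref{lem:levels} and~\ref{lem:degree}, the optimum is the sum of the degrees obtained for $l=3,\dots,n$. \qed
\end{proof}

For planar graphs with bounded $w$ and $k=o(\log n)$, this running time is $2^{n^{o(1)}}$. So under ETH, the logarithmic number of graphs in Theorem~\ref{theo:hardness}(2) is optimal up to a constant factor.

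\section{Concluding remarks}
\label{sec:conclu}

For planar graphs whose union has bounded treewidth, \MCBI is polynomial for every fixed $k$. Under ETH, once the treewidth bound is at least $14$, the exponent must grow exponentially with $k$. The cause is the presence of many inequivalent shortest paths between two vertices. A degree bound, which is realistic for molecules, removes it.

Three questions remain open. The base of the exponential in $\alpha(k,w)$ is only known to lie between $2$ and $4$. Unlike Theorem~\ref{theo:degree}, Theorem~\ref{theo:planar} returns the optimal value but not the cycles, and we do not know how to recover them within the same time. Finally, for non-planar graphs of unbounded degree, we do not know whether \MCBI is polynomial when $k$ and $w$ are fixed.

\appendix

\section{Proof of Lemma~\ref{lem:field}}
\label{app:field}

We use the duality between short cycles and small cuts~\cite{HM94}, together with the following theorem of Dinitz and Vainshtein~\cite{DV94} (see~\cite{BP25} for a full proof). Let $S$ be a set of vertices of a connected multigraph, and consider the cuts of minimum size among those that split $S$. There is a cactus and a map from $S$ to its nodes such that every bipartition of $S$ induced by these cuts is obtained by removing a bridge of the cactus or two edges of one of its cycles.

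Double the bridges, and list the elements of $S$ at the first visit of their node along an Euler tour of the cactus, as in~\cite{CHLP23}. Then each of these bipartitions consists of an interval and its complement.

\begin{proof}
We may assume that $G$ is connected and embedded in the plane. Over either field, taking boundaries identifies the cycle space with the functions on the faces, modulo constants. An elementary cycle is, up to sign, the boundary of the indicator of a set $X$ of faces. Its length is the size $d(X)$ of the cut defined by $X$ in the dual graph.

Put two faces in the same \emph{class} if no cut of size less than $l$ separates them. We claim that $Z_{<l}(G)$ corresponds to the functions that are constant on each class. Every generator of $Z_{<l}(G)$ gives such a function. Conversely, take a Gomory--Hu tree of the dual graph~\cite{GH61}. The classes are the components left after deleting its edges of value less than $l$. The cuts of these edges, with the constants, span the functions that are constant on each class. The boundary of each such cut is a sum of elementary cycles of total length less than $l$. This proves the claim.

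A set $X$ with $d(X)=l$ splits at most one class. Indeed, suppose that it splits two classes $S$ and $S'$, and take $Y$ with $S\subseteq Y$, $S'\cap Y=\emptyset$ and $d(Y)<l$. Then $X\cap Y$ splits $S$ and $X\cup Y$ splits $S'$. By submodularity,
\[
2l\le d(X\cap Y)+d(X\cup Y)\le d(X)+d(Y)<2l ,
\]
which is impossible. Moreover, if $X$ splits a class $S$, then it is a minimum cut among those that split $S$.

List the faces class by class, using within each class the order given by its cactus. Modulo the indicators of the classes, each elementary cycle of length $l$ is then $0$ or, up to sign, the indicator of an interval, and this interval is the same over both fields. The classes are intervals too. A matrix whose rows are indicators of intervals is totally unimodular, so it has the same rank over $\F_2$ and over $\Q$. \qed
\end{proof}

\end{document}
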